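# Strong stationarity of smooth SAA limits for stochastic semidefinite inverse optimal value problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sample average approximation (SAA) with Fischer–Burmeister smoothing for stochastic linear semidefinite inverse optimal value problems. Lu, Hu, Xue and Chen showed that limits of KKT points of the subproblems are S-stationary under three hypotheses: the expected constraint operator is onto, no bound on the cost vector is active, and strict complementarity holds. We replace all three by one weaker condition on the kernel of that operator. Under this condition, with probability one, every accumulation point is S-stationary and is even a classical KKT point. This remains true when the subproblems are solved only up to residuals of order $\mu^2$, where $\mu$ is the smoothing parameter. If a primal–dual Slater condition also holds, accumulation points of global minimizers are global minimizers, and we bound the error in the optimal residual. Examples show that neither condition can be dropped and that the order $\mu^2$ cannot be relaxed. Under a constraint qualification on the forward stationarity equation, the stationarity result extends to convex forward problems with adjustable constraints.

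**Keywords:** Inverse optimal value problem, Sample average approximation, Semidefinite complementarity, Stationary points

## 1 Introduction

Inverse optimization recovers the parameters of a model from information about its solution. The subject grew out of work on shortest paths [3] and later reached linear and conic programming [2, 8]. In the inverse optimal value problem, studied for linear programs by Ahmed and Guan [1], the information is a target $v^*$ for the optimal value.

Lu, Hu, Xue and Chen [11] introduced a stochastic semidefinite version. Let $A_1(\xi),\dots,A_n(\xi),B(\xi)$ be integrable random matrices in the space $\mathbb S^m$ of real symmetric $m\times m$ matrices, and put

$$\mathcal A(\xi,x):=\sum_{i=1}^n x_iA_i(\xi),\qquad \mathcal Ax:=\mathbb E[\mathcal A(\xi,x)],\qquad B:=\mathbb E[B(\xi)].$$

The forward problem is

$$\min_x\ c^Tx\quad\text{s.t.}\quad S(x):=B-\mathcal Ax\succeq0. \tag{1}$$

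The cost vector is chosen from a box $\mathcal C:=\{c: c^L\le c\le c^U\}$, where $c^L\le c^U$. With $z=(c,x,Y)$ and $r(z):=c^Tx-v^*$, the inverse problem is

$$\min_z\ \tfrac12r(z)^2\quad\text{s.t.}\quad c\in\mathcal C,\ \ c+\mathcal A^*Y=0,\ \ Y\succeq0,\ \ S(x)\succeq0,\ \ \langle Y,S(x)\rangle=0. \tag{2}$$

Let $\mathcal A_N$, $B_N$, $S_N$ be the corresponding averages over an i.i.d. sample $\xi_1,\dots,\xi_N$. The method of [11] uses the smooth Fischer–Burmeister (FB) function

$$\Phi_\mu(Y,S):=Y+S-(Y^2+S^2+2\mu^2I)^{1/2} \tag{3}$$

and solves, for positive parameters $\mu_N\to0$, the subproblems

$$\min_z\ \tfrac12r(z)^2\quad\text{s.t.}\quad c\in\mathcal C,\ \ c+\mathcal A_N^*Y=0,\ \ \Phi_{\mu_N}(Y,S_N(x))=0. \tag{4}$$

By [11, Theorem 3.2], a limit $z^*$ of KKT points of (4) is, with probability one (w.p.1), an S-stationary point of (2) provided that

- (H1) $\mathcal A^*$ is injective;
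- (H2) $c^*$ lies in the interior of $\mathcal C$;
- (H3) $Y^*+S(x^*)\succ0$.

These hypotheses are restrictive. (H1) forces $n\ge m(m+1)/2$, which none of the test problems in [11] satisfies. Under (H2), the limit either meets the target exactly or has forward optimal value zero (Corollary 3.1). (H3) can fail at the unique solution of (2) (Example 4.1).

The general theory of semidefinite complementarity constraints gives weaker conclusions. Its stationarity concepts are due to Ding, Sun and Ye [6] and Wu, Zhang and Zhang [18]. Yan and Fukushima [19] obtained C-stationary limits for a smoothing method over symmetric cones. Recent augmented Lagrangian methods reach W- or C-stationary points under a Robinson-type condition [13], and M-stationary points under AM-regularity [7]. For vector constraints, Kanzow and Schwartz [10] showed that inexact solution of the subproblems can weaken such guarantees. Closer in structure is the work of Stein and Still [16] and Stein [15] on semi-infinite programs. They smooth the KKT system of a lower-level problem with scalar constraints which, as here, matters only through its optimal value.

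In this paper, we prove the following.

1. Under a kernel condition (Assumption 3.1), w.p.1 every accumulation point of KKT points of (4) is S-stationary and is a classical KKT point of (2). The kernel condition follows from (H2) alone, and also from injectivity of $\mathcal A$ alone. We need neither (H1), nor (H3), nor a Slater condition, and residuals of order $\mu_N^2$ are allowed (Theorem 3.2).
2. Under the kernel condition and a primal–dual Slater condition, w.p.1 accumulation points of global minimizers of (4) solve (2), with an error bound for $|r|$ (Theorem 3.1). The statement in [11, Theorem 3.1] has no dual Slater hypothesis, and Example 4.4 shows that it fails without an additional hypothesis.
3. The stationarity result extends to convex forward problems whose objective and constraints both depend on the parameter, under a constraint qualification on the forward stationarity equation alone (Theorem 3.3).

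The main step is a bound on the multiplier of the FB equation. It holds because the $x$-gradient of the objective is a multiple of $c=-\mathcal A_N^*Y$, and it requires no nonsingularity at the limit.

Section 2 collects facts on stationarity and on the FB function. Section 3 proves the convergence results, Section 4 gives examples, and Section 5 concludes.

We end with some notation. Norms are Euclidean, Frobenius, or the induced operator norms. We write $\mathcal N_{\mathcal C}(c)$ for the normal cone, $\mathcal L_XZ:=XZ+ZX$ for the Lyapunov operator, and

$$\delta_N:=\|\mathcal A_N-\mathcal A\|+\|B_N-B\|.$$

The feasible sets of (2) and (4) are $\Omega$ and $\Omega_N$. In the notation of [11], $G=Y$ and $H=-S$.

## 2 Preliminaries

Let $z^*\in\Omega$, $S^*:=S(x^*)$ and $r^*:=r(z^*)$. Write $Y^*-S^*=P\,\mathrm{diag}(\sigma_1,\dots,\sigma_m)P^T$ with $P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative $\sigma_i$, and put $\tilde\Gamma:=P^T\Gamma P$ for $\Gamma\in\mathbb S^m$. The multiplier system of (2) is

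$$r^*x^*+\lambda+\nu=0,\quad \nu\in\mathcal N_{\mathcal C}(c^*),\quad r^*c^*+\mathcal A^*\Gamma_H=0,\quad \mathcal A\lambda+\Gamma_G=0. \tag{5}$$

**Definition 2.1** (cf. [6, 18, 20]). *Let $z^*\in\Omega$.*

*(a) $z^*$ is W-stationary if (5) has a solution such that the $\alpha\alpha$ and $\alpha\beta$ blocks of $\tilde\Gamma_G$ vanish, the $\gamma\gamma$ and $\gamma\beta$ blocks of $\tilde\Gamma_H$ vanish, and $\sigma_i(\tilde\Gamma_G)_{ij}=\sigma_j(\tilde\Gamma_H)_{ij}$ for $(i,j)\in\alpha\times\gamma$.*

*(b) $z^*$ is S-stationary if, in addition, $(\tilde\Gamma_G)_{\beta\beta}\preceq0$ and $(\tilde\Gamma_H)_{\beta\beta}\succeq0$.*

*(c) $z^*$ is a classical KKT point if (5) has a solution with $\Gamma_G=\Theta_G+\kappa S^*$ and $\Gamma_H=\Theta_H-\kappa Y^*$, where $\kappa\in\mathbb R$, $\Theta_G\preceq0$, $\Theta_H\succeq0$ and $\Theta_GY^*=\Theta_HS^*=0$.*

Part (c) is the KKT system of (2) viewed as a nonlinear semidefinite program. For nonpolyhedral cones it is in general stronger than (b) [6, 20]. We will obtain multipliers with the further property

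$$-\kappa S^*\preceq\Gamma_G\preceq\kappa S^*,\qquad-\kappa Y^*\preceq\Gamma_H\preceq\kappa Y^*\qquad\text{for some }\kappa\ge0. \tag{6}$$

**Lemma 2.1.** *If (5) and (6) hold at $z^*\in\Omega$, then only the blocks $(\tilde\Gamma_G)_{\gamma\gamma}$ and $(\tilde\Gamma_H)_{\alpha\alpha}$ can be nonzero. Moreover, $z^*$ is S-stationary and is a classical KKT point.*

*Proof.* If $S^*w=0$, then (6) gives $w^T(\kappa S^*-\Gamma_G)w=0$. Since $\kappa S^*-\Gamma_G\succeq0$, we get $\Gamma_Gw=0$. Likewise, $\Gamma_H$ vanishes on $\ker Y^*$. This proves the block structure, and hence (b). For (c), take $\Theta_G=\Gamma_G-\kappa S^*$ and $\Theta_H=\Gamma_H+\kappa Y^*$. □

We next examine the FB function at arbitrary points, not only at its zeros. Given $\mu>0$ and $Y,S,\Gamma\in\mathbb S^m$, set

$$\begin{gathered}T:=(Y^2+S^2+2\mu^2I)^{1/2},\quad R:=\Phi_\mu(Y,S),\quad\hat Y:=Y-R,\quad\hat S:=S-R,\\ Z:=\mathcal L_T^{-1}\Gamma,\quad U:=\mathcal L_{\hat S}Z,\quad V:=\mathcal L_{\hat Y}Z.\end{gathered} \tag{7}$$

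The description of the zeros and the derivative below are known [4, 9]. Positivity of $\langle U,V\rangle$ is the argument used for the Alizadeh–Haeberly–Overton direction in interior point methods [14, 17]. We need the quantitative form in part (c).

**Lemma 2.2.** *With the notation (7), the following hold.*

*(a) $\hat Y\succ0$, $\hat S\succ0$ and $\hat Y\hat S+\hat S\hat Y=2\mu^2I+R^2$. Moreover, $R=0$ if and only if $Y\succ0$, $S\succ0$ and $YS=\mu^2I$.*

*(b) The partial gradients of $\langle\Gamma,\Phi_\mu(Y,S)\rangle$ in $Y$ and $S$ are $U$ and $V$, respectively.*

*(c) $\langle U,V\rangle\ge0$, and $q:=\mu^{-1}\langle U,V\rangle^{1/2}$ satisfies*

$$\|Z\|\le q,\qquad-2q\hat S\preceq U\preceq2q\hat S,\qquad-2q\hat Y\preceq V\preceq2q\hat Y. \tag{8}$$

*Proof.* (a) Since $T^2\succ S^2$ and the matrix square root is strictly monotone, $\hat Y=T-S\succ0$. Similarly, $\hat S=T-Y\succ0$. Substituting $T=\hat Y+\hat S+R$, $Y=\hat Y+R$ and $S=\hat S+R$ into $T^2=Y^2+S^2+2\mu^2I$ gives the stated identity. It can be written as $\mathcal L_{\hat S}(\hat Y-\mu^2\hat S^{-1})=R^2$, so

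$$\hat Y-\mu^2\hat S^{-1}=\int_0^\infty e^{-t\hat S}R^2e^{-t\hat S}\,dt\succeq0. \tag{9}$$

If $R=0$, then (9) gives $Y=\mu^2S^{-1}$. Conversely, if $Y,S\succ0$ and $YS=\mu^2I$, then $(Y+S)^2=T^2$, so $R=0$.

(b) Differentiating $T^2$ gives $\mathcal L_T\,dT=\mathcal L_Y\,dY+\mathcal L_S\,dS$. Hence $d\Phi_\mu=\mathcal L_T^{-1}(\mathcal L_{\hat S}\,dY+\mathcal L_{\hat Y}\,dS)$, and all these operators are self-adjoint.

(c) Put $F:=\hat S^{-1/2}Z\hat S^{1/2}$. By (a) and (9),

$$\langle U,V\rangle=2\,\mathrm{tr}(\hat SZ\hat YZ)+\langle Z^2,2\mu^2I+R^2\rangle\ge2\mu^2\|F\|^2+2\mu^2\|Z\|^2.$$

Thus $\|Z\|\le q$ and $\|F\|\le q$. Since $\hat S^{-1/2}U\hat S^{-1/2}=F+F^T$, the bounds on $U$ follow. Exchanging $Y$ and $S$ gives those on $V$. □

## 3 The SAA method and convergence results

Consider the cone

$$K:=\{w\in\mathbb R^n:\ \mathcal Aw=0,\ \ w^Tc\le0\ \text{ for all }c\in\mathcal C\}.$$

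If $c\in\mathcal C\cap\operatorname{range}\mathcal A^*$, then $w^Tc=0$ for every $w\in\ker\mathcal A$, and therefore

$$\mathcal N_{\mathcal C}(c)\cap\ker\mathcal A=K. \tag{10}$$

**Assumption 3.1.** *For every $w\in K$, $\mathcal A(\xi,w)=0$ almost surely.*

**Remark 3.1.** Assumption 3.1 holds in each of the following cases:

- $\mathcal A$ is injective, which is [11, Assumption 3.1];
- some point of $\Omega$ has $c\in\operatorname{int}\mathcal C$, as under (H2);
- only $B(\xi)$ is random.

In the first two cases $K=\{0\}$, by definition and by (10), respectively.

Let $L:=\operatorname{span}K$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. Choose a basis of $L$ from $K$. Under Assumption 3.1, w.p.1 we have $\delta_N\to0$ and $\mathcal A_NL=\{0\}$ for all $N$. All arguments that use Assumption 3.1 take place on this event. On it, $\mathcal A=\mathcal A\Pi$ and $\mathcal A_N=\mathcal A_N\Pi$, and the ranges of $\mathcal A^*$ and $\mathcal A_N^*$ lie in $L^\perp$.

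The next assumption is used only for global minimizers.

**Assumption 3.2.** *There are $x^\circ$ and $Y^\circ\succ0$ with $S(x^\circ)\succ0$ and $c^\circ:=-\mathcal A^*Y^\circ\in\mathcal C$.*

**Lemma 3.1.** *Suppose that Assumption 3.1 holds.*

*(a) If $c^*\in\mathcal C\cap\operatorname{range}\mathcal A^*$, there is $\kappa$ such that $\|\Pi\nu\|\le\kappa\|\mathcal A_N\nu\|$ for all $\nu\in\mathcal N_{\mathcal C}(c^*)$ and all large $N$.*

*(b) If Assumption 3.2 also holds, there are $\rho_0>0$ and a compact set $\mathcal Y$ of positive definite matrices such that $\mathcal C+\mathcal A^*\mathcal Y$ and, for large $N$, $\mathcal C+\mathcal A_N^*\mathcal Y$ contain $\{u\in L^\perp:\|u\|\le\rho_0\}$.*

*Proof.* (a) The cone $\Pi\mathcal N_{\mathcal C}(c^*)$ is polyhedral, hence closed. If $\nu\in\mathcal N_{\mathcal C}(c^*)$ and $\mathcal A\Pi\nu=0$, then $\nu\in K$ by (10), so $\Pi\nu=0$. By compactness, there is $\sigma>0$ with $\|\mathcal Aw\|\ge2\sigma\|w\|$ on this cone. Once $\delta_N\le\sigma$, we have $\|\mathcal A_N\nu\|=\|\mathcal A_N\Pi\nu\|\ge\sigma\|\Pi\nu\|$.

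(b) Let $\mathcal Y$ be a closed ball of positive definite matrices centered at $Y^\circ$. Put $\mathcal C_0:=\mathcal C\cap L^\perp$ and $D:=\mathcal C_0+\mathcal A^*\mathcal Y$. Then $D$ is a compact convex subset of $L^\perp$ containing $0$.

Suppose that $0$ is not interior to $D$ relative to $L^\perp$. Then some nonzero $w\in L^\perp$ satisfies $w^T(c+\mathcal A^*Y)\le0$ on $\mathcal C_0\times\mathcal Y$. Taking $c=c^\circ$ gives $\mathcal Aw=0$. Taking $Y=Y^\circ$ gives

$$w\in\mathcal N_{\mathcal C_0}(c^\circ)=\mathcal N_{\mathcal C}(c^\circ)+L,$$

where the equality holds by polyhedrality. Write $w=\nu+l$ accordingly. Then $\mathcal A\nu=0$, so $\nu\in K$ by (10). Thus $w\in L\cap L^\perp=\{0\}$, a contradiction.

Hence $D$ contains a ball of $L^\perp$ about $0$ of some radius $2\rho_0$. On unit vectors, the support function of the compact convex set $\mathcal C_0+\mathcal A_N^*\mathcal Y\subset L^\perp$ differs from that of $D$ by $O(\delta_N)$. For large $N$, this set therefore contains the ball of radius $\rho_0$. □

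We use a standard fact [5, Chapters 2 and 3]. If (1) and its dual are both strictly feasible, then for every $\tau\ge0$ there is $(x,Y)$ with

$$c+\mathcal A^*Y=0,\qquad Y\succeq0,\qquad S(x)\succeq0,\qquad YS(x)=\tau I.$$

Linear independence of the coefficient matrices is not needed, since redundant variables can be deleted. In particular, $\Omega\neq\emptyset$ under Assumption 3.2. We also use the identity

$$c^Tx=\langle Y,S(x)\rangle-\langle B,Y\rangle\qquad\text{whenever }c+\mathcal A^*Y=0. \tag{11}$$

Both facts apply equally to the sample data.

The next lemma compares the values attained on $\Omega$ and on $\Omega_N$. Its device of mixing with a Slater point is classical in stability theory [12].

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\rho>0$. There is $\kappa$ such that the following holds for large $N$. If $z$ belongs to one of $\Omega$, $\Omega_N$ and $\|z\|\le\rho$, then the other set contains a point $\tilde z$ with*

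$$|r(\tilde z)-r(z)|\le\kappa(\delta_N+\mu_N^2).$$

*Proof.* Let $(\mathcal A',B',S')$ be the data of the problem for which $z=(c,x,Y)$ is feasible, and let $(\mathcal A'',B'',S'')$ be those of the other problem. Choose $\sigma>0$ with $S(x^\circ)\succeq2\sigma I$, so that $S''(x^\circ)\succeq\sigma I$ for large $N$. Set

$$t:=\max\{\rho/\rho_0,\ (1+\rho)/\sigma\}\,\delta_N+\mu_N^2,$$

which lies in $(0,1)$ for large $N$.

The vector $u:=-(1-t)t^{-1}(\mathcal A''-\mathcal A')^*Y$ belongs to $L^\perp$ and has norm at most $\rho_0$. By Lemma 3.1(b), $u=\bar c+(\mathcal A'')^*\bar Y$ for some $\bar c\in\mathcal C$ and $\bar Y\in\mathcal Y$. Define

$$(c_t,x_t,Y_t):=(1-t)(c,x,Y)+t(\bar c,x^\circ,\bar Y).$$

Then $c_t\in\mathcal C$, $Y_t\succ0$ and $c_t+(\mathcal A'')^*Y_t=0$. Also,

$$S''(x_t)\succeq\big(t\sigma-(1+\rho)\delta_N\big)I\succ0.$$

So the forward problem with data $(c_t,\mathcal A'',B'')$ and its dual are strictly feasible. Apply the fact above with $\tau=0$ if the other set is $\Omega$, and with $\tau=\mu_N^2$ if it is $\Omega_N$. By Lemma 2.2(a), this gives a point $\tilde z=(c_t,\tilde x,\tilde Y)$ of that set. By (11),

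$$-\langle B'',Y_t\rangle\le c_t^T\tilde x=m\tau-\langle B'',\tilde Y\rangle\le m\tau+c_t^Tx_t.$$

The right-hand side is $c^Tx+O(t)$. The left-hand side is

$$-\langle B',Y\rangle+O(t)=c^Tx-\langle Y,S'(x)\rangle+O(t),$$

and $0\le\langle Y,S'(x)\rangle\le m\mu_N^2\le mt$. All constants depend only on $\rho$ and the limiting data. □

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. Then the following is true w.p.1. The set $\Omega_N$ is nonempty for large $N$. If $z_N\in\Omega_N$ and $|r(z_N)|\le\inf_{\Omega_N}|r|+\eta_N$ with $0\le\eta_N\to0$, then every accumulation point $z^*$ of $\{z_N\}$ is a global minimizer of (2). Along any subsequence converging to $z^*$, there is $\kappa$ such that, for large $N$,*

$$\big|\,|r(z_N)|-|r(z^*)|\,\big|\le\kappa(\delta_N+\mu_N^2)+\eta_N. \tag{12}$$

*Proof.* Since $\Omega\ne\emptyset$, Lemma 3.2 gives $\Omega_N\neq\emptyset$ for large $N$. Pass to a subsequence with $z_N\to z^*$. By Lemma 2.2(a), $z^*\in\Omega$. For any $z\in\Omega$, Lemma 3.2 yields

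$$|r(z_N)|\le|r(z)|+O(\delta_N+\mu_N^2)+\eta_N.$$

Letting $N\to\infty$ proves that $z^*$ is optimal, and the choice $z=z^*$ proves one half of (12). Lemma 3.2 applied to $z_N$ gives $\tilde z\in\Omega$ with

$$|r(z^*)|\le|r(\tilde z)|\le|r(z_N)|+O(\delta_N+\mu_N^2),$$

which is the other half. □

If the data have finite second moments, the law of the iterated logarithm gives $\delta_N=O(\sqrt{N^{-1}\log\log N})$ w.p.1 in (12).

We now turn to stationary points. The Lagrangian of (4) is

$$\tfrac12r(z)^2+\nu^Tc+\lambda^T(c+\mathcal A_N^*Y)+\langle\Gamma,\Phi_{\mu_N}(Y,S_N(x))\rangle.$$

Use the notation (7) with $\mu=\mu_N$ and $S=S_N(x)$, and write $r=r(z)$. By Lemma 2.2(b), the partial gradients of the Lagrangian are

$$e_c:=rx+\lambda+\nu,\qquad e_x:=rc-\mathcal A_N^*V,\qquad e_Y:=\mathcal A_N\lambda+U. \tag{13}$$

Put also $e_h:=c+\mathcal A_N^*Y$.

**Definition 3.1.** *A point $z$ is an $(\eta,\varepsilon)$-KKT point of (4) if there are $\lambda$, $\Gamma$, $\tilde c\in\mathcal C$ and $\nu\in\mathcal N_{\mathcal C}(\tilde c)$ such that*

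$$\|c-\tilde c\|+\|e_c\|\le\eta,\qquad\|e_x\|+\|e_Y\|+\|e_h\|+\|R\|\le\varepsilon.$$

For $\eta=\varepsilon=0$, these are the KKT points considered in [11]. The next lemma is the main estimate. The matrix $W$ in it is needed only for Theorem 3.3.

**Lemma 3.3.** *Let $\mathcal A':\mathbb R^n\to\mathbb S^m$ be linear, $W\in\mathbb S^n$ positive semidefinite, $c,\lambda\in\mathbb R^n$ and $r\in\mathbb R$. With the notation of Lemma 2.2, put*

$$e_x:=rc+W\lambda-(\mathcal A')^*V,\qquad e_Y:=\mathcal A'\lambda+U,\qquad e_h:=c+(\mathcal A')^*Y,$$

*and $e:=r\big(e_h-(\mathcal A')^*R\big)-e_x$. Then $(\mathcal A')^*(V+r\hat Y)=W\lambda+e$ and*

$$q^2\le|r|\Big(2\sqrt m+\frac{\|R\|^2}{\mu^2}\Big)q+\frac{\|e_Y\|\,\|V+r\hat Y\|+|\lambda^Te|}{\mu^2}. \tag{14}$$

*Proof.* We have $(\mathcal A')^*V=rc+W\lambda-e_x$ and $(\mathcal A')^*\hat Y=e_h-c-(\mathcal A')^*R$. The terms in $c$ cancel in $(\mathcal A')^*(V+r\hat Y)$, which proves the first claim. Since $U=e_Y-\mathcal A'\lambda$, it follows that

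$$\langle U,V+r\hat Y\rangle=\langle e_Y,V+r\hat Y\rangle-\lambda^TW\lambda-\lambda^Te.$$

On the other hand, Lemma 2.2(a) gives

$$\langle U,V+r\hat Y\rangle=\mu^2q^2+r\langle Z,\mathcal L_{\hat S}\hat Y\rangle=\mu^2q^2+r\langle Z,2\mu^2I+R^2\rangle.$$

Equate the two expressions, discard $-\lambda^TW\lambda\le0$, use $\|Z\|\le q$, and divide by $\mu^2$. □

We can now prove the main theorem.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $z_N$ be an $(\eta_N,\varepsilon_N)$-KKT point of (4), where $\eta_N\to0$ and $\varepsilon_N=O(\mu_N^2)$. Then, w.p.1, every accumulation point $z^*$ of $\{z_N\}$ belongs to $\Omega$ and has multipliers satisfying (5) and (6). In particular, $z^*$ is an S-stationary point and a classical KKT point of (2).*

*Proof.* Pass to a subsequence with $z_N\to z^*$, and attach the index $N$ to the quantities in (7), (8) and (13).

*Feasibility.* Since $R_N\to0$, we have $\hat Y_N\to Y^*$ and $\hat S_N\to S^*$. By Lemma 2.2(a), both limits are positive semidefinite, and

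$$2\langle\hat Y_N,\hat S_N\rangle=2m\mu_N^2+\|R_N\|^2\to0.$$

Also $\tilde c_N\to c^*$ and $e_{h,N}\to0$. Hence $z^*\in\Omega$.

*Boundedness of $q_N$.* For large $N$, every bound active at $\tilde c_N$ is active at $c^*$, so $\nu_N\in\mathcal N_{\mathcal C}(c^*)$. By (7) and (8), $\|U_N\|+\|V_N\|=O(q_N)$. Eliminating $\lambda_N$ from (13) gives

$$\mathcal A_N\nu_N=\mathcal A_N(e_{c,N}-r_Nx_N)-e_{Y,N}+U_N=O(1+q_N).$$

Lemma 3.1(a) and the first equation in (13) now yield

$$\|\Pi\nu_N\|+\|\Pi\lambda_N\|=O(1+q_N). \tag{15}$$

Apply Lemma 3.3 with $\mathcal A'=\mathcal A_N$ and $W=0$. The resulting vector $e_N$ is $O(\mu_N^2)$. It also lies in $\operatorname{range}\mathcal A_N^*\subset L^\perp$, so

$$|\lambda_N^Te_N|=|(\Pi\lambda_N)^Te_N|=O\big(\mu_N^2(1+q_N)\big).$$

Since $R_N$ and $e_{Y,N}$ are $O(\mu_N^2)$ as well, (14) becomes $q_N^2=O(1+q_N)$. Thus $\{q_N\}$ is bounded.

*Passage to the limit.* By (8) and (15), we may assume that $U_N\to\Gamma_G$, that $V_N\to-\Gamma_H$, and that $\Pi\nu_N$ converges. Taking limits in (8) gives (6). The cone $\Pi\mathcal N_{\mathcal C}(c^*)$ is closed, so $\Pi\nu_N\to\Pi\nu$ for some $\nu\in\mathcal N_{\mathcal C}(c^*)$. Define $\lambda:=-r^*x^*-\nu$. Then

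$$\mathcal A_N\lambda_N=\mathcal A_N(e_{c,N}-r_Nx_N-\Pi\nu_N)\to\mathcal A(-r^*x^*-\Pi\nu)=\mathcal A\lambda.$$

Hence $e_{Y,N}\to0$ gives $\mathcal A\lambda+\Gamma_G=0$, and $e_{x,N}\to0$ gives $r^*c^*+\mathcal A^*\Gamma_H=0$. This proves (5), and Lemma 2.1 completes the proof. □

**Remark 3.2.** By Remark 3.1, Theorem 3.2 contains [11, Theorem 3.2]. For exact KKT points, (14) reduces to $q_N\le2\sqrt m\,|r_N|$. Then (6) holds with $\kappa=4\sqrt m\,|r^*|$, however degenerate the forward problem is.

**Corollary 3.1.** *Let $z^*$ be an accumulation point as in Theorem 3.2.*

*(a) If $c^*\in\operatorname{int}\mathcal C$, then $r^*=0$ or $(c^*)^Tx^*=0$.*

*(b) If $x^*$ is an extreme point of the feasible set of (1), then $-r^*x^*\in\mathcal N_{\mathcal C}(c^*)$. If also $r^*\le0$, then $z^*$ is a global minimizer of (2).*

*Proof.* (a) Here $\nu=0$, so

$$r^*(c^*)^Tx^*=-(c^*)^T\lambda=\langle Y^*,\mathcal A\lambda\rangle=-\langle Y^*,\Gamma_G\rangle=0.$$

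(b) By (5) and (6), $S(x^*\pm t\lambda)=S^*\pm t\Gamma_G\succeq0$ for small $t>0$. Thus $\lambda=0$ and $\nu=-r^*x^*$. If $r^*=0$, optimality is clear. If $r^*<0$, then $x^*\in\mathcal N_{\mathcal C}(c^*)$. Every $(c,x,Y)\in\Omega$ then satisfies $c^Tx\le c^Tx^*\le(c^*)^Tx^*<v^*$. □

The concluding remarks of [11] raise the question of more general constraints, and Lemma 3.3 applies there too. Consider the forward problem

$$\min_x\ \varphi(p,x)\quad\text{s.t.}\quad S(p,x)\succeq0,$$

where $\varphi$ and $S$ are $C^2$ and $p$ ranges over a closed convex set $\mathcal P\subset\mathbb R^k$. Let $\theta$ be a $C^1$ function on $\mathbb R^k\times\mathbb R$. With $z=(p,x,Y)$, put

$$f(z):=\theta(p,\varphi(p,x)),\qquad h(z):=\nabla_x\big(\varphi(p,x)-\langle Y,S(p,x)\rangle\big).$$

The inverse problem is

$$\min_z\ f(z)\quad\text{s.t.}\quad p\in\mathcal P,\ \ h(z)=0,\ \ Y\succeq0,\ \ S(p,x)\succeq0,\ \ \langle Y,S(p,x)\rangle=0. \tag{16}$$

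Given approximations $\varphi_N$ and $S_N$, define $f_N$, $h_N$ and the smooth subproblem in the same way. Definition 3.1 carries over with $(p,\mathcal P)$ in place of $(c,\mathcal C)$, with $e_h=h_N(z)$, and with the Lagrangian

$$f_N+\nu^Tp+\lambda^Th_N+\langle\Gamma,\Phi_{\mu_N}(Y,S_N)\rangle.$$

**Theorem 3.3.** *Let $\varphi_N,S_N$ be $C^2$ and converge to $\varphi,S$, together with their first and second derivatives, uniformly on compact sets. Assume that $\varphi_N(p,\cdot)-\langle Y,S_N(p,\cdot)\rangle$ is convex for all $p$ and all $Y\succeq0$. Let $z_N$ be $(\eta_N,\varepsilon_N)$-KKT points with $Y_N\succeq0$, $\eta_N\to0$ and $\varepsilon_N=O(\mu_N^2)$. Let $z^*$ be an accumulation point at which the Jacobian $\mathcal Jh$ satisfies*

$$\mathcal Jh(z^*)^*\lambda+(\nu,0,0)=0,\quad\nu\in\mathcal N_{\mathcal P}(p^*)\quad\Longrightarrow\quad\lambda=0. \tag{17}$$

*Then $z^*$ is feasible for (16). Moreover, there are $\lambda$, $\nu\in\mathcal N_{\mathcal P}(p^*)$ and $\Gamma_G,\Gamma_H$ satisfying (6) with $S^*=S(p^*,x^*)$ such that*

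$$\nabla_z\big[f+\nu^Tp+\lambda^Th+\langle\Gamma_G,Y\rangle-\langle\Gamma_H,S\rangle\big](z^*)=0. \tag{18}$$

*In particular, $z^*$ is an S-stationary point and a classical KKT point of (16).*

*Proof.* Pass to a subsequence with $z_N\to z^*$. Feasibility follows as in Theorem 3.2. By Lemma 2.2, the approximate stationarity condition gives

$$\mathcal Jh_N(z_N)^*\lambda_N+(\nu_N,0,0)=O(1+q_N). \tag{19}$$

Suppose that $\|\lambda_N\|/(1+q_N)\to\infty$ along a subsequence. Divide (19) by $\|\lambda_N\|$ and take limits along a further subsequence. Since $\mathcal N_{\mathcal P}$ has closed graph, we obtain a unit vector $\lambda$ that violates (17). Hence $\|\lambda_N\|+\|\nu_N\|=O(1+q_N)$.

Evaluate at $z_N$ the quantities

$$\mathcal A'=-\mathcal J_xS_N,\qquad c=\nabla_x\varphi_N,\qquad W=\mathcal J_xh_N\succeq0,$$

and let $r$ be the derivative of $\theta$ in its last argument at $(p_N,\varphi_N(p_N,x_N))$. With these choices, the residuals $e_x,e_Y,e_h$ are exactly those of Lemma 3.3. So (14) gives $q_N^2=O(1+q_N)$, and $\lambda_N,\nu_N,U_N,V_N$ are bounded.

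Along a subsequence, let $(\lambda_N,\nu_N,U_N,-V_N)\to(\lambda,\nu,\Gamma_G,\Gamma_H)$. The stationarity condition tends to (18), and (8) tends to (6). The last assertion follows as in Lemma 2.1, with (18) in place of (5). □

**Remark 3.3.** Condition (17) holds if $\mathcal J_xS(p^*,x^*)$ is injective or if $\mathcal J_xh(z^*)$ is nonsingular. The requirement $Y_N\succeq0$ is automatic when the FB equation holds exactly. By the uniform law of large numbers, sample averages converge in the required sense w.p.1 if the integrands are $C^2$ and are dominated on compact sets, together with their first two derivatives, by integrable random variables.

## 4 Examples

The first test problem of [11] violates (H1), but its operator $\mathcal A$ is injective and Assumption 3.2 holds with $x^\circ=0$ and $Y^\circ=\mathrm{diag}(1,1,3)$. So Theorems 3.1 and 3.2 both apply to it. The following examples can be solved exactly. We write $\mu=\mu_N$ throughout.

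**Example 4.1** (All of (H1)–(H3) fail). Let $\mathcal C=[0,1]\times[1,2]$ and $v^*=0$. Let $b$ be the sample mean of a random vector with expectation $(1,1)$, and let

$$S_N(x)=\begin{bmatrix}1&x_1-b_1&0\\x_1-b_1&x_2-b_2&0\\0&0&x_1-b_1\end{bmatrix}.$$

Assumption 3.1 holds, and so does Assumption 3.2 with $x^\circ=(2,3)$ and $Y^\circ=I$.

Put $t=x_1-b_1$ and $s=x_2-b_2-t^2$. The constraints of (4) say that $c\in\mathcal C$, $Y=\mu^2S_N(x)^{-1}$, $t>0$, $c_2s=\mu^2$ and $c_1t+2c_2t^2=\mu^2$. Hence

$$r(z)=c^Tb+\tfrac32\mu^2+\tfrac12c_1t.$$

Once $b>0$, the global minimizer $z_N$ has $c=(0,1)$ and $t=\mu/\sqrt2$.

This point is a KKT point. Indeed, if $\mathcal A^*V=0$ and $\mathcal A\lambda+U=0$, then $\langle U,V\rangle=0$. So $\Gamma=0$ by (8), and $\lambda=0$ by injectivity of $\mathcal A$. The Jacobian of the equality constraints in $(x,Y)$ is therefore nonsingular, and LICQ holds.

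The limit is

$$c^*=(0,1),\quad x^*=(1,1),\quad Y^*=\mathrm{diag}(0,1,0),\quad S^*=\mathrm{diag}(1,0,0).$$

It is the unique solution of (2), because $c^Tx=c_1+c_2$ on $\Omega$ and $c^*$ determines $x^*$ and $Y^*$. Each of (H1)–(H3) fails, while Theorem 3.2 applies. Also, $r(z_N)-r^*=b_2-1+\frac32\mu^2$, so both terms of $\delta_N+\mu_N^2$ are needed in (12).

**Example 4.2** (The tolerance is sharp). Take deterministic data with $n=m=1$, $S(x)=x-1$, $\mathcal C=[-1,1]$ and $v^*=1$. Assumptions 3.1 and 3.2 hold. Let $\varepsilon_N/\mu_N^2\to\infty$. Replacing $\varepsilon_N$ by $\min\{\varepsilon_N,\mu_N\}$, we may assume that $\varepsilon_N\to0$. Set

$$s=\mu/\sqrt{\varepsilon_N},\qquad y=\mu\sqrt{\varepsilon_N},\qquad z_N=(y,1+s,y).$$

For large $N$, we have $z_N\in\Omega_N$ and $r=y+\mu^2-1\in(-1,0)$. Choose $\nu=0$, $\lambda=-r(1+s)$ and $Z=\lambda/(2s)$. Then $U=\lambda$ and $V=\lambda\varepsilon_N$, so $e_c=e_Y=0$ and $e_x=-r\varepsilon_N$. Thus $z_N$ is a $(0,\varepsilon_N)$-KKT point.

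At the limit $(0,1,0)$ we have $\beta=\{1\}$, and (5) forces $\Gamma_G=1>0$. The limit is not S-stationary.

In the last two examples, $\xi$ is a standard normal variable and $a$ is its sample mean. The expected data correspond to $a=0$, and w.p.1 we have $0\ne a\to0$.

**Example 4.3** (Assumption 3.1 cannot be dropped). Let $\mathcal C=[1,2]^2\times[0,1]^2\times[-1,1]$, $v^*=1$ and

$$S_N(x)=\begin{bmatrix}x_1-1+a(x_3-x_4)&x_5\\x_5&x_2+1-a(x_3-x_4)\end{bmatrix}.$$

Assumption 3.2 and (H1) hold, but Assumption 3.1 fails at $w=(0,0,-1,0,0)$.

On $\Omega_N$ we have $c_3=-c_4=a(Y_{11}-Y_{22})$, which forces $Y_{11}=Y_{22}$. By (11), $r=2\mu^2-1$ on all of $\Omega_N$, so every feasible point is a global minimizer. Take

$$c=(\tfrac32,\tfrac32,0,0,0),\quad x=(1+\tfrac23\mu^2,\,-1+\tfrac23\mu^2,\,0,0,0),\quad Y=\tfrac32I.$$

Choose $Z=-\frac r2I$ and $\lambda=-rx-\nu$, where $\nu=(0,0,\nu_3,\nu_4,0)$, $\nu_3,\nu_4\le0$ and $\nu_3-\nu_4=-r/a$. Then $e_c=0$, $e_x=0$ and $e_Y=-\mathcal A_N\nu-rB=0$. So this is an exact KKT point.

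Its limit has $Y^*=\frac32I$, $S^*=0$ and $r^*=-1$, and it satisfies (H3). W-stationarity would require $\Gamma_G=0$, hence $\lambda_1=0$. Since $\nu_1=0$ and $r^*x_1^*=-1$, this contradicts (5). The limit is not optimal either, because $c=(2,1,0,0,0)$, $x=x^*$ and $Y=\mathrm{diag}(2,1)$ give $r=0$.

**Example 4.4** (Assumption 3.2 cannot be dropped). Let $\mathcal C=[-1,1]\times[-1,0]\times\{1\}\times\{1\}$, $v^*=-3$, $\mu_N=N^{-3}$ and

$$S_N(x)=\mathrm{diag}(1-u,\ 2+u,\ x_2,\ x_3-ax_2,\ x_4+ax_2),\qquad u:=x_1+ax_3.$$

The operator $\mathcal A$ is injective and (1) is strictly feasible. However, $-\mathcal A^*Y\in\mathcal C$ forces $Y_{33}\le0$, so Assumption 3.2 fails.

On $\Omega_N$, the matrix $Y=\mathrm{diag}(y_1,\dots,y_5)$ satisfies

$$y_2-y_1=c_1,\qquad y_3=c_2-a^2c_1,\qquad y_4=1-ac_1,\qquad y_5=1.$$

Since $y_3>0$ and $c_2\le0$, we must have $c_1<0$. Moreover,

$$r=c_1u+3\mu^2+3,\qquad c_1=\frac{\mu^2}{2+u}-\frac{\mu^2}{1-u}.$$

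Thus $u$ is a decreasing function of $c_1$, and its value $u_N$ at $c_1=-1$ tends to $1$. For large $N$, we have $c_1u\ge-u_N$ on $\Omega_N$. So the feasible point $z_N$ with $c=(-1,0,1,1)$ is a global minimizer of (4).

At this point $x_2=\mu^2/a^2$. Since $\mathbb P(|a|\le N^{-2})=O(N^{-3/2})$, the Borel–Cantelli lemma gives $x_2\to0$ w.p.1. Hence the whole sequence converges to

$$c^*=(-1,0,1,1),\quad x^*=(1,0,0,0),\quad Y^*=\mathrm{diag}(1,0,0,1,1),$$

where $r^*=2$. But $c=(1,0,1,1)$, $x=(-2,0,0,0)$ and $Y=\mathrm{diag}(0,1,0,1,1)$ form a point of $\Omega$ with $r=1$. Therefore injectivity of $\mathcal A$ does not suffice in [11, Theorem 3.1], even when (1) is strictly feasible.

## 5 Concluding remarks

Under the kernel condition in Assumption 3.1, the smooth SAA method has only S-stationary accumulation points w.p.1. This requires neither strict complementarity nor surjectivity, and it allows active bounds and residuals of order $\mu_N^2$. With a primal–dual Slater condition in addition, global minimizers are consistent and satisfy the bound (12).

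Our theorems describe accumulation points and do not assert that such points exist. Stationarity also does not imply optimality in general, although Corollary 3.1(b) gives one case where it does. It would be of interest to describe the limits when Assumption 3.1 fails, since Example 4.3 shows that sampling can then impose constraints that the true problem does not have.
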